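# Lower bounds for Archimedean copula estimation and testing via the $l_1$-norm decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Archimedean copula can be estimated and tested by splitting each observation into a radial part and a simplex part. We study the cost of this reduction for $n$ observations in dimension $d$ with known margins, measuring errors by the uniform distance between bivariate margins. For completely monotone generators and $4\le d\le\sqrt n/(\log n)^4$, the worst-case separation rate of tests based on the simplex part is exactly $n^{-1/4}d^{-1/2}$, against $(nd)^{-1/2}$ for unrestricted tests. Tests that use both parts, but separately, cannot improve on $n^{-1/2}$ in this range. In fixed dimension, with $d$-monotone alternatives, the lower bound $n^{-1/4}$ holds up to a logarithmic factor at every completely monotone generator. Pairs of coordinates can be much less informative: every completely monotone Gumbel, Frank, Ali–Mikhail–Haq or Joe generator belongs to a countable family of $d$-monotone generators in which the pairwise Cramér–von Mises estimator attains no polynomial rate.

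**Keywords:** Archimedean copula; $l_1$-norm symmetric distribution; Simplex part; Frailty; Minimax separation rate

## 1. Introduction

The dependence structure of a continuous random vector is described by its copula, the joint distribution function of its probability integral transforms. An Archimedean copula is determined by a single univariate function, its generator. This economy explains its popularity in insurance, finance and survival analysis.

Many procedures for choosing the generator first reduce the data. Genest and Rivest (1993) and Genest et al. (2011) used the Kendall distribution, which is now known to determine the copula in every dimension (Dietrich, 2026). McNeil and Nešlehová (2009) showed that the correct generator splits an observation into a radial part and an independent, uniformly distributed simplex part, and suggested diagnostic tests on this basis.

Qu et al. (2010) built a complete procedure on this decomposition. They estimate the parameter by making the simplex parts of pairs of coordinates as uniform as possible, and then select the family from the radial part. Their consistency theorem assumes that the family is monotone in its parameter in a certain sense, and it gives no rate. Hering and Hofert (2015) derived tests for high dimensions from a transformation whose first $d-1$ components are equivalent to the simplex part. The minimum distance estimators in Hofert et al. (2013) use these components alone.

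It is natural to ask how far such methods can go if arbitrary families and arbitrary statistics are allowed. The closest earlier results known to us are qualitative. For independent identically distributed variables, one ratio does not characterize the gamma law, whereas two ratios do (see Kotlarski, 1967, and the references there). We know of no earlier lower bound on the accuracy of procedures based on the decomposition.

In this paper we prove such bounds, assuming known margins throughout.

1. **Pairs.** At every completely monotone Gumbel, Frank, Ali–Mikhail–Haq (AMH) or Joe generator, there is a countable family of $d$-monotone generators in which the estimator of Qu et al. converges at best logarithmically. In dimension two, a logarithmic bound also holds for every test based on the simplex part (Theorem 1).
2. **All coordinates.** In fixed dimension, at every completely monotone generator, tests based on the simplex part miss some $d$-monotone alternatives at distance $n^{-1/4}$, up to a logarithmic factor (Theorem 2).
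3. **Exact rates.** Within the completely monotone class, for $4\le d\le\sqrt n/(\log n)^4$, the worst-case rate of these tests is $n^{-1/4}d^{-1/2}$, while unrestricted tests attain $(nd)^{-1/2}$. In this sense, $n$ simplex parts are worth $\sqrt n$ complete observations. Tests that examine the two parts separately have rate no better than $n^{-1/2}$ (Theorems 3 and 4).

Section 2 introduces the notation and a perturbation lemma. Section 3 contains the results and proofs. Section 4 applies them to the classical families, and Section 5 concludes.

## 2. Archimedean copulas and the decomposition

### 2.1. Generators, radial parts and simplex parts

**Definition 1.** A *generator* is a continuous decreasing bijection $\psi:[0,\infty)\to(0,1]$. We write $\Psi_d$ for the set of generators such that $\psi(\sum_{i=1}^d\psi^{-1}(u_i))$ is a copula, and $\Psi_\infty$ for the set of completely monotone generators.

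The members of $\Psi_d$ are the $d$-monotone generators (McNeil and Nešlehová, 2009). In particular, $\psi\in\Psi_d$ if $(-1)^j\psi^{(j)}\ge0$ on $(0,\infty)$ for all $j\le d$.

Let $U$ follow the $d$-dimensional copula with generator $\psi$, and let $\varphi$ be a hypothesized generator. Put

$$X_i=\psi^{-1}(U_i),\quad Y_i=\varphi^{-1}(U_i),\quad R=\sum_{i=1}^dY_i,\quad S=\frac YR,\quad V_{ij}=\frac{Y_i}{Y_i+Y_j}.$$

We call $R$ the *radial part* and $S$ the *simplex part*. With $k=\psi^{-1}\circ\varphi$, we have $X_i=k(Y_i)$ and

$$P(Y_1>y_1,\dots,Y_d>y_d)=\psi\big(k(y_1)+\dots+k(y_d)\big).\tag{1}$$

If $\psi\in\Psi_\infty$, then $\psi(x)=Ee^{-xM}$ for a positive random variable $M$, the *frailty*. In that case we may take $X_i=E_i/M$, where the $E_i$ are independent standard exponential variables, independent of $M$ (Marshall and Olkin, 1988).

**Lemma 1** (McNeil and Nešlehová, 2009). *If $\varphi=\psi$, then $R$ and $S$ are independent, $S$ is uniform on the unit simplex, and each $V_{ij}$ is uniform on $[0,1]$.*

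Let $C_\psi$ denote the bivariate copula generated by $\psi$. Our distance is

$$\rho(\psi,\varphi)=\|C_\psi-C_\varphi\|_\infty=\sup_{a,b>0}|\Delta(a,b)|,\qquad \Delta(a,b)=\psi(k(a)+k(b))-\varphi(a+b).\tag{2}$$

The data are $n$ independent copies of $U$, indexed by a superscript $t$.

**Definition 2.** A test of the generator $\varphi$ is a *simplex test* if it depends only on $S^1,\dots,S^n$. It is a *separated test* if it depends only on the two empirical distributions of $R^1,\dots,R^n$ and of $S^1,\dots,S^n$. Its *error sum* against $\psi$ is $P_\varphi(\text{reject})+P_\psi(\text{accept})$.

The estimation criterion of Qu et al. (2010) is

$$Q_n(\varphi)=n\sum_{i<j}\int_0^1\big(\hat F_{ij}(s)-s\big)^2ds,\tag{3}$$

where $\hat F_{ij}$ is the empirical distribution function of $V_{ij}$. Their selection criterion is a function of the empirical distribution of $R$. Any test that combines the values of these two criteria at $\varphi$ is therefore separated.

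We use two standard facts. An error sum is at least $1-\frac12\sqrt{\chi^2}$, where $\chi^2$ is the chi-square divergence between the two laws of the data available to the test. Also, $1+\chi^2$ is multiplicative over independent observations.

### 2.2. Perturbations of a generator

For $\varphi_0\in\Psi_\infty$, put $\lambda=-\varphi_0'/\varphi_0$. This function is positive and non-increasing, since $\varphi_0$ is log-convex.

**Lemma 2.** *Suppose that $(1+x)\lambda(x)\ge c_0>0$ on $(0,b]$. Let $k(y)=y+u(y)$, where $u\in C^d[0,\infty)$ vanishes at $0$ and on $[b,\infty)$. There is $\varepsilon=\varepsilon(d,c_0)>0$ such that, if*

$$|u^{(j)}(y)|\le\varepsilon(1+y)^{1-j},\qquad y\geq 0,\ 1\le j\le d,$$

*then $\varphi_0\circ k$ and $\varphi_0\circ k^{-1}$ belong to $\Psi_d$.*

**Proof.** For small $\varepsilon$, we have $1/2\le k'\le3/2$, and $k$ maps $[0,b]$ onto itself. Differentiating the inverse function shows that $k^{-1}(y)-y$ satisfies the same bounds with $C_d\varepsilon$ in place of $\varepsilon$. It therefore suffices to consider $\varphi_0\circ k$ on $(0,b]$.

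The sequence $|\varphi_0^{(j)}(x)|=EM^je^{-xM}$ is log-convex in $j$, so $|\varphi_0^{(i)}|\le\lambda^{i-j}|\varphi_0^{(j)}|$ for $i<j$. In Faà di Bruno's formula for $(\varphi_0\circ k)^{(j)}$, the coefficient of $\varphi_0^{(j)}(k)$ is $(k')^j$. For $i<j$, the coefficient of $\varphi_0^{(i)}(k)$ is $O(\varepsilon(1+y)^{i-j})$. The term of order $j$ thus determines the sign when $\varepsilon$ is small. □

We apply the lemma in two situations, in both of which $\varphi=\psi\circ k$:

- **(H)** The hypothesis is fixed: $\varphi=\varphi_0$ and $\psi=\varphi_0\circ k^{-1}$.
- **(T)** The truth is fixed: $\psi=\varphi_0$ and $\varphi=\varphi_0\circ k$.

Case (H) limits the power of a test. Case (T) limits the precision of confidence sets obtained by inverting tests.

## 3. Limits of estimation and testing in terms of the two parts

In Sections 3.1 and 3.2, positive constants $c,C$ and implied constants may depend on $\varphi_0$ and $d$. In Sections 3.3 and 3.4 they are absolute.

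### 3.1. Bivariate simplex parts

In this subsection, $d\ge2$ is fixed and $\varphi_0\in\Psi_\infty$ satisfies

$$\liminf_{x\to\infty}x\lambda(x)>20.\tag{4}$$

Then $\varphi_0(x)=o(x^{-20})$. Let $a_1,a_2$ be the first two moments of the law with survival function $\varphi_0$, and put

$$w_0(y)=3y^2/a_1-2y^3/a_2.$$

A perturbation in the direction $w_0$ leaves the law of $V_{12}$ unchanged to first order. We now correct it to very high order.

**Proposition 1.** *In each of the cases (H) and (T), for every large integer $L$, there is a perturbation $u$ such that $\psi,\varphi\in\Psi_d$ and, with $\delta=L^{-10}$:*

*(i) the density of $V_{12}$ is $1+O(\varphi_0(L))$, uniformly on $(0,1)$;*

*(ii) $|u(y)|\le C\min\{\delta(y^2+y^3),\,L^{-7}y\}$, and $u/\delta\to w_0$ locally uniformly as $L\to\infty$;*

*(iii) $\rho(\psi,\varphi)\ge c\delta$.*

**Proof.** *Step 1: a set of perturbations.* For a real polynomial $v(y)=\sum_{j=2}^Lv_jy^j$, put $\|v\|=\sum_j|v_j|L^{2j}$. Then

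$$|v(z)|\le\|v\|\,|z|^2L^{-4},\qquad z\in\mathbb C,\ |z|\le L^2.\tag{5}$$

Let $c_1=\varphi_0(2)/2$ and $\mathcal B=\{v:\|v\|\le6L^{-4}/c_1\}$. Fix a smooth function $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $v\in\mathcal B$, put $u(y)=v(y)\zeta(y/L)$. By (5) and Cauchy's estimates, $u^{(j)}=O(L^{-6-j})$ for $0\le j\le d$. Hence Lemma 2 applies for large $L$.

Define $m_\ell=E[X_1^\ell;X_1\le L]$. These numbers are independent of $v$ in case (T) and continuous in $v$ in case (H). Uniformly on $\mathcal B$, we have $m_1\to a_1$ and $m_2\to a_2$. For large $L$,

$$m_\ell\ge c_1,\qquad m_{\ell+1}\le Lm_\ell,\qquad m_\ell\le1+m_{\ell'}\le Cm_{\ell'}\quad(\ell\le\ell').\tag{6}$$

Since $\lambda$ is non-increasing, we also have

$$P(X_1>L)\le\varphi_0(L-1)\le C\varphi_0(L),\qquad\varphi_0(L)\ge e^{-CL}.\tag{7}$$

*Step 2: the law of $V_{12}$.* For $0<s<1$, let

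$$K_s(y)=k(sy)+k((1-s)y),\qquad G(s)=E\log\frac{K_s^{-1}(X_1)}{X_1}.$$

By (1), $Z_s=\min\{Y_1/s,Y_2/(1-s)\}$ has the same law as $K_s^{-1}(X_1)$. Whenever $\log(Z/Z')$ is bounded, Fubini's theorem gives

$$E\log(Z/Z')=\int_0^\infty[P(Z>y)-P(Z'>y)]\,\frac{dy}y,$$

which depends only on the two marginal laws. Thus $G(s)-G(1/2)=E\log(Z_s/Z_{1/2})$.

Let $F$ be the distribution function of $V_{12}$, which is continuous. Differentiation gives $G'(s)=-F(s)/s+(1-F(s))/(1-s)$, that is,

$$F(s)=s-s(1-s)G'(s).$$

For (i), it suffices to make $G'$ and $s(1-s)G''$ of order $\varphi_0(L)$.

Put $\Phi(s,z)=\log K_s(e^z)$. Because $u'$ and $yu''(y)$ are uniformly small, $\Phi_z\ge1/2$, while $\Phi_s$, $\Phi_{sz}$, $\Phi_{zz}$ and $s(1-s)\Phi_{ss}$ are bounded. By implicit differentiation, $\partial_s\log K_s^{-1}(x)$ and $s(1-s)\partial_s^2\log K_s^{-1}(x)$ are bounded uniformly in $s$ and $x$. By (7), the event $\{X_1>L\}$ contributes $O(\varphi_0(L))$.

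For $x\le L$ we have $K_s^{-1}(x)\le2L$. On $[0,2L]$,

$$K_s(y)=y+\sum_{j=2}^Lv_jp_j(s)y^j,\qquad p_j(s)=s^j+(1-s)^j.$$

By Lagrange inversion, the coefficient of $x^\ell$ in $\log(K_s^{-1}(x)/x)$ is $1/\ell$ times the coefficient of $y^\ell$ in $(K_s(y)/y)^{-\ell}$. Hence

$$\log\frac{K_s^{-1}(x)}x=\sum_{q\ge1}(-1)^q\sum_{j_1,\dots,j_q=2}^L\frac1J\binom Jq x^{J-q}\prod_{i=1}^qv_{j_i}p_{j_i}(s),\tag{8}$$

where $J=j_1+\dots+j_q$.

For complex $|x|\le L$ and $|s-1/2|\le1$, each term has modulus at most $(3/L)^J\prod_i(2|v_{j_i}|L^{2j_i})$. The series therefore converges absolutely, and by analyticity (8) holds for $0<x\le L$ and $0<s<1$. The terms with $J>L$ have sum at most $(3/L)^L$ in modulus. By Cauchy's estimates and (7), they contribute $O(\varphi_0(L))$ to $G'$ and $G''$.

The remaining contribution to $G(s)$ is

$$-\sum_{j=2}^Lv_jm_{j-1}p_j(s)+P_v(s).\tag{9}$$

Here $P_v(s)=\sum_{j=0}^L\gamma_js^j$ collects the terms of (8) with $q\ge2$ and $J\le L$, with $x^{J-q}$ replaced by $m_{J-q}$.

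*Step 3: making (9) constant.* Since $P_v(s)=P_v(1-s)$, we have $P_v=\frac12\sum_j\gamma_jp_j$. Moreover, $p_0=2$, $p_1=1$ and $3p_2-2p_3=1$. Thus (9) is constant at any fixed point of the continuous map

$$\Gamma(v)=\delta w+\sum_{j=2}^L\frac{\gamma_j}{2m_{j-1}}y^j,\qquad w(y)=\frac{3y^2}{m_1}-\frac{2y^3}{m_2}.$$

The coefficient of $s^j$ in $\prod_ip_{j_i}$ has modulus at most $2^q\binom Jj$. For $2\le j\le J\le L$, (6) gives $m_{J-q}\le CL^{J-j}m_{j-1}$. Also,

$$\frac1J\binom Jq\le L^{q-1},\qquad\sum_{j=0}^J\binom JjL^{2j}L^{J-j}=(L^2+L)^J\le eL^{2J}.$$

It follows that

$$\|\Gamma(v)-\delta w\|\le C\sum_{q\ge2}L^{q-1}(2\|v\|)^q=O(L^{-7}).\tag{10}$$

As $\|\delta w\|\le5L^{-4}/c_1$, the map $\Gamma$ sends $\mathcal B$ into itself for large $L$. Brouwer's theorem gives a fixed point, which proves (i).

By (5) and (10), $|v(y)-\delta w(y)|\le C\delta y^2/L$ on $[0,3L]$. Together with $u'=O(L^{-7})$, this gives (ii). Finally, fix $y>0$ with $w_0(2y)\ne2w_0(y)$. Then $|\Delta(y,y)|=|\psi(2k(y))-\psi(k(2y))|\ge c\delta$, which is (iii). □

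**Theorem 1.** *Let $\varphi_0\in\Psi_\infty$ satisfy (4). Put $L_n=\lceil\varphi_0^{-1}(n^{-2})\rceil$ and $\delta_n=L_n^{-10}$.*

*(a) If $d=2$, there are $\psi_n,\varphi_n\in\Psi_2$ with $\rho(\psi_n,\varphi_n)\ge c\delta_n$ for large $n$, such that the smallest error sum of a simplex test of $\varphi_n$ against $\psi_n$ tends to $1$. Either sequence may be prescribed to equal $\varphi_0$.*

*(b) For every $d\ge2$, there is a countable family $\mathcal F\subset\Psi_d$ containing $\varphi_0$ with the following property. If the data have generator $\varphi_0$, then for infinitely many $n$, with probability at least $c$, the criterion $Q_n$ attains its minimum over $\mathcal F$ and every minimizer $\hat\varphi_n$ satisfies $\rho(\hat\varphi_n,\varphi_0)\ge c\delta_n$.*

**Proof.** Apply Proposition 1 with $L=L_n$. The divergence of $V_{12}$ from the uniform law is $O(n^{-4})$, which gives (a).

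For (b), take the generators $\varphi_n$ of case (T) and write $\delta=\delta_n$. Note that $n\varphi_0(L_n)\le\varphi_0(L_n)^{1/2}=o(\delta)$. The criterion (3) equals

$$\frac1n\sum_{t,t'}\sum_{i<j}\mathcal K(V_{ij}^t,V_{ij}^{t'}),\qquad\mathcal K(v,v')=\frac{v^2+v'^2}2-\max(v,v')+\frac13.$$

The kernel $\mathcal K$ is Lipschitz and integrates to zero in each variable.

Let $V_{ij}$ be the ratio computed with $\varphi_0$, and let $\tilde V_{ij}$ be the ratio computed with $\varphi_n$. The variable $V_{ij}^*=F(\tilde V_{ij})$ is exactly uniform, and $V^*_{ij}-\tilde V_{ij}=O(\varphi_0(L_n))$. Therefore, uniformly over samples,

$$Q_n(\varphi_n)-Q_n(\varphi_0)=Z+o(\delta),\qquad Z=\frac1n\sum_{t,t'}H(X^t,X^{t'}),$$

where $H(X,X')=\sum_{i<j}[\mathcal K(V^*_{ij},V^{*\prime}_{ij})-\mathcal K(V_{ij},V'_{ij})]$. If $X'$ is an independent copy of $X$, then $EH(x,X')=0$ for every $x$, and $EH(X,X)=0$. Hence $EZ=0$.

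By Proposition 1(ii) and $EX_1^8<\infty$, both $H(X,X')$ and $H(X,X)$ have $L^4$-norm $O(\delta)$. In the expansion of $EZ^4$, a term vanishes if some observation index occurs exactly once. Only $O(n^4)$ terms remain, so $EZ^4\le C\delta^4$. Orthogonality also gives $EZ^2\ge2(1-1/n)EH(X,X')^2$.

To bound the last quantity from below, put $\bar w(x)=w_0(x)/x$ and

$$W_{ij}=V_{ij}(1-V_{ij})\big(\bar w(X_j)-\bar w(X_i)\big).$$

Then $(V_{ij}^*-V_{ij})/\delta\to W_{ij}$, so $H/\delta$ converges almost surely to

$$H_0=\sum_{i<j}\Big[\big(V_{ij}-1\{V_{ij}>V'_{ij}\}\big)W_{ij}+\big(V'_{ij}-1\{V'_{ij}>V_{ij}\}\big)W'_{ij}\Big].$$

The function $\bar w(2x)-\bar w(x)$ is not constant. We can therefore choose a point with $(X_1',X_2')=2(X_1,X_2)$, $W_{12}\ne W_{12}'$, and $V_{ij}\ne V'_{ij}$ for all other pairs. At this point $H_0$ jumps across the surface $V_{12}=V'_{12}$, so $H_0\neq0$ on an open set. Since $X$ has a positive density, Fatou's lemma yields $EZ^2\ge c\delta^2$ for large $n$.

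Hölder's inequality now gives $E|Z|\ge(EZ^2)^{3/2}(EZ^4)^{-1/2}\ge c\delta$. The negative part of $Z$ has mean $E|Z|/2$. Applying the Paley–Zygmund inequality to it, we obtain, for all large $n$,

$$P\{Q_n(\varphi_n)\le Q_n(\varphi_0)-c\delta_n\}\ge c.\tag{11}$$

By Proposition 1(ii), $|Q_n(\varphi_{n'})-Q_n(\varphi_0)|\le CnL_{n'}^{-7}$ for every sample. Choose $n_1<n_2<\cdots$ so sparse that this bound is less than $c\delta_{n_j}/2$ when $n=n_j$ and $n'\ge n_{j+1}$. Let $\mathcal F=\{\varphi_0,\varphi_{n_1},\varphi_{n_2},\dots\}$. On the event in (11) with $n=n_j$, the minimum over $\mathcal F$ is attained, and only among $\varphi_{n_1},\dots,\varphi_{n_j}$. Proposition 1(iii) completes the proof. □

**Remark 1.** The slow rate is caused by the criterion. In any family containing the truth, minimizing (to within $n^{-1/2}$) the uniform distance between $C_\varphi$ and the empirical distribution function of $(U_1,U_2)$ gives error $O_P(n^{-1/2})$, by the triangle inequality. The theorem makes no assertion about the monotone families considered by Qu et al. (2010).

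### 3.2. Multivariate simplex parts

We next allow a test to use all $d$ coordinates of $S$ jointly. No tail condition is needed.

**Theorem 2.** *Let $\varphi_0\in\Psi_\infty$ and fix $d\ge2$. There are $\psi_n,\varphi_n\in\Psi_d$ with*

$$\rho(\psi_n,\varphi_n)\ge c\,n^{-1/4}(\log n)^{-2d-5}$$

*for large $n$, such that the smallest error sum of a simplex test of $\varphi_n$ against $\psi_n$ tends to $1$. Either sequence may be prescribed to equal $\varphi_0$.*

**Proof.** Put $N=\lceil\log_2n\rceil$, $\delta=n^{-1/4}N^{-2d-5}$ and $I=[1,3/2]$. Let $u$ vanish off $I$, and on $I$ let

$$u(x)=\big((x-1)(3/2-x)\big)^{d+3}P(x).$$

By counting dimensions, we can choose a nonzero polynomial $P$ of degree at most $N$ so that $u$ is orthogonal to all polynomials of degree less than $N$. Integration by parts shows that $u'$ has the same property. Normalize so that $\|u\|_\infty=\delta$. Markov's inequality for derivatives of polynomials gives

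$$\eta:=\|u\|_{C^{d+2}}\le C\delta N^{2d+4}=o(n^{-1/4}).$$

Lemma 2 thus applies in both cases (H) and (T). At a point where $|u(y)|=\delta$, we have $u(2y)=0$, so $|\Delta(y,y)|\ge c\delta$.

Let $g=(-1)^d\psi^{(d)}$ and $g_0=(-1)^d\varphi_0^{(d)}$. The difference $g-g_0$ vanishes off $I$ and is $O(\eta)$ in $C^2$. By (1), the density of $Y$ is

$$g\Big(r+\sum_iu(y_i)\Big)\prod_i(1+u'(y_i)),\qquad r=\sum_iy_i.$$

For $r<1$ this equals $g(r)$. For $r\ge1$, $|x-r|\le1/4$ and $j\le2$, the Laplace representation of $g_0$ gives $|g^{(j)}(x)|\le Cg_0(r/2)$. By Taylor's formula, the density of $Y$ is therefore

$$g(r)+\sum_i\big[g_0'(r)u(y_i)+g_0(r)u'(y_i)\big]+O\big(\eta^2g_0(r/2)\big).\tag{12}$$

The density of $S$ at $s$ is obtained by putting $y=rs$ and integrating against $r^{d-1}dr$. The first term of (12) gives the uniform density, because $g(\sum x_i)$ is the density of $X$. The last term gives $O(\eta^2)$. The $i$th middle term gives

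$$\int_Is_i^{-d}x^{d-1}\big[g_0'(x/s_i)u(x)+g_0(x/s_i)u'(x)\big]dx.$$

For $\operatorname{Re}z>0$ and $j=0,1$, we have $|g_0^{(j)}(z)|\le C(\operatorname{Re}z)^{-d-j}$. The factors multiplying $u$ and $u'$ are thus analytic and bounded on the disc $|x-5/4|\le1$, uniformly in $s_i\in(0,1]$. On $I$ they are within $O(4^{-N})$ of polynomials of degree less than $N$. By orthogonality, the integral is $O(\eta4^{-N})$.

The density of $S$ therefore differs from the uniform density by $O(\eta4^{-N}+\eta^2)=o(n^{-1/2})$, uniformly. Its divergence is $o(1/n)$, and the theorem follows. □

### 3.3. Lower bounds within the completely monotone class

**Definition 3.** Let $r_{\rm sim}(n,d)$ be the infimum of the numbers $r$ with the following property: every $\varphi\in\Psi_\infty$ has a simplex test whose error sum is at most $1/2$ against all $\psi\in\Psi_\infty$ with $\rho(\psi,\varphi)\ge r$. Define $r_{\rm sep}(n,d)$ and $r_{\rm all}(n,d)$ in the same way for separated and unrestricted tests.

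One explicit family gives lower bounds for all three quantities. Put $\omega=\pi/\log4$ and

$$\psi_\delta(x)=\frac12\left(\frac1{1+b_\delta(x)}+\frac1{1+2b_\delta(x)}\right),\qquad b_\delta(x)=\sqrt x\,\big(1+\delta\cos(\omega\log x)\big).\tag{13}$$

Log-periodic factors are familiar from semi-stable laws, and Tedesco (2026) uses one in a counterexample for dependent censoring. Here the frequency is chosen so that the first-order effect on $S$ cancels. The bound for $S$ below uses the mixture method of Ingster and Suslina (2003). That a vanishing first-order term produces the exponent $1/4$ is known from finite mixtures (Chen, 1995).

**Lemma 3.** *For small $\delta\ge0$, we have $\psi_\delta\in\Psi_\infty$ and $\rho(\psi_\delta,\psi_0)\ge c\delta$. Compute $R$ and $S$ with $\varphi=\psi_0$. If $d\delta^2$ is small enough, the divergences of their laws under $\psi_\delta$ from their laws under $\psi_0$ satisfy*

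$$\chi^2_{R,S}\le Cd\delta^2,\qquad\chi^2_S\le Cd^2\delta^4,\qquad\chi_R^2\le C\delta^2.$$

**Proof.** On the plane cut along $(-\infty,0]$, including both sides of the cut, $b_\delta(z)=\sqrt z\,(1+O(\delta))$ uniformly. Since $\operatorname{Re}\sqrt z\ge0$, also $1+jb_\delta(z)=(1+j\sqrt z)(1+O(\delta))$ for $j=1,2$. Thus $\psi_\delta$ is analytic, bounded, and $O(|z|^{-1/2})$ at infinity. Cauchy's formula on a keyhole contour gives $\psi_\delta(x)=\int_0^\infty\sigma_\delta(t)(x+t)^{-1}dt$, where

$$\sigma_\delta(t)=-\frac1\pi\operatorname{Im}\psi_\delta(-t+i0)=\frac{1+O(\delta)}{2\pi}\sum_{j=1}^2\frac{j\sqrt t}{1+j^2t}>0.$$

Hence $\psi_\delta\in\Psi_\infty$, and $-\log M$ has density

$$p_\delta(z)=\int_0^\infty e^{-t}\sigma_\delta(te^z)\,dt=(1+O(\delta))p_0(z).\tag{14}$$

As $|t\sigma_0'(t)|\le\sigma_0(t)/2$, the function $\log p_0$ is Lipschitz.

For $\delta=0$, the frailty has an independent factor that equals $1$ or $4$ with equal probabilities. Since $4^{i\omega}=-1$, this gives $EM^{i\omega}=0$. By (14),

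$$EM^{i\omega}=O(\delta)\quad\text{under }\psi_\delta.\tag{15}$$

Write $h=b_\delta^2$, so that $\psi_\delta=\psi_0\circ h$ and $Y_i=h(E_i/M)$. Since $h(1)=(1+\delta)^2$ and $h(2)=2$,

$$\Delta(h(1),h(1))=\psi_0(2)-\psi_0(2(1+\delta)^2)\ge c\delta.$$

Put $\Theta=\omega\log M$. Given $M$, the variables

$$MY_i=E_i\big(1+\delta\cos(\omega\log E_i-\Theta)\big)^2$$

are independent and identically distributed. The map $E_i\mapsto MY_i$ has inverse $\kappa(y)=y\exp\gamma_\delta(\xi)$, where $\xi=\omega\log y-\Theta$. By the implicit function theorem, $\gamma_\delta$ is periodic and equals $-2\delta\cos\xi+O(\delta^2)$ in $C^1$. The conditional density of $MY_i$ is thus $e^{-y}(1+g_\Theta(y))$, with

$$g_\Theta(y)=\kappa'(y)e^{y-\kappa(y)}-1=2\delta\big[(y-1)\cos\xi+\omega\sin\xi\big]+O\big(\delta^2(1+y)^2e^{y/4}\big).$$

In $L^2(e^{-y}dy)$, this expansion and (15) give

$$\|g_\Theta\|\le C\delta,\qquad\|Eg_\Theta\|\le C\delta^2.$$

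Together with (14), the first bound shows that the likelihood ratio of $(M,MY)$ has second moment at most $(1+C\delta^2)^{d+1}$. As $(R,S)$ is a function of $(M,MY)$, we get $\chi^2_{R,S}\le Cd\delta^2$.

The simplex part is a function of $MY$ alone. With $\Theta'$ an independent copy of $\Theta$,

$$1+\chi_S^2\le E\big(1+\langle g_\Theta,g_{\Theta'}\rangle\big)^d\le1+d\|Eg_\Theta\|^2+Cd^2\delta^4\le1+Cd^2\delta^4.$$

Finally, condition on $E_1,\dots,E_d$. Then $\log R=\Phi(-\log M)$, where $\Phi(z)=\log\sum_ih(E_ie^z)$. Uniformly in $d$ and in the $E_i$,

$$\Phi(z)=z+\log\sum_iE_i+O(\delta),\qquad\Phi'(z)=1+O(\delta).$$

By (14) and the Lipschitz property of $\log p_0$, the conditional density of $\log R$ is $1+O(\delta)$ times its value for $\delta=0$. Integrating out the $E_i$ gives $\chi_R^2\le C\delta^2$. □

For separated tests, we must also show that the two empirical distributions reveal little about the dependence between $R$ and $S$. The next lemma adapts the second-moment calculation of Bai and Hsing (2005) for broken samples (see also Jiao et al., 2025) to alternatives that change the marginal laws.

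**Lemma 4.** *Suppose that $R$ and $S$ are independent under the hypothesis and that $x:=\chi^2_{R,S}\le1/4$. Put $\beta^2=\max(\chi_R^2,\chi_S^2)$. Then the divergence for the pair of empirical distributions satisfies*

$$1+\chi^2\le e^{4n\beta^2}/(1-x).$$

**Proof.** Let $\Lambda(r,s)$ be the likelihood ratio of one observation, regarded as an integral operator between the $L^2$ spaces of the hypothesized margins. Let $\tau_0\ge\tau_1\ge\cdots$ be the eigenvalues of $\Lambda^*\Lambda$. Then $\sum\tau_j=1+x$, and $\tau_0\ge1$ because $\langle1,\Lambda1\rangle=1$. Hence $\sum_j\tau_j^\ell\le\tau_0^\ell(1+x^\ell)$ for $\ell\ge1$.

Split both spaces into constants and mean-zero functions. The four blocks of $\Lambda$ have norms at most $1,\beta,\beta,1/2$. The symmetric matrix with these entries has norm at most $1+2\beta^2$, so $\tau_0\le e^{4\beta^2}$.

Now permute the $S^t$ by a uniform random permutation $\pi$, which leaves the empirical distributions unchanged. The permuted data have likelihood ratio $E_\pi\prod_t\Lambda(R^t,S^{\pi(t)})$. Squaring and integrating shows that its second moment is

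$$E_\pi\prod_{\text{cycles }\gamma\text{ of }\pi}\ \sum_j\tau_j^{|\gamma|}\le\tau_0^n\,E_\pi\prod_\gamma(1+x^{|\gamma|})=\tau_0^n\sum_{j=0}^nx^j.$$

The last equality holds because the expected number of $\pi$-invariant sets of each size is one. □

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $2\le d\le\sqrt n$,*

$$r_{\rm sim}(n,d)\ge c\,n^{-1/4}d^{-1/2},\qquad r_{\rm sep}(n,d)\ge c\,n^{-1/2},\qquad r_{\rm all}(n,d)\ge c\,(nd)^{-1/2}.$$

**Proof.** Test $\psi_0$ against $\psi_\delta$, with $\delta$ a small constant multiple of the respective rate. By Lemma 3, $n\chi_S^2$ is small in the first case and $n\chi_{R,S}^2$ is small in the third. In the second case, $n\chi_R^2$, $n\chi_S^2$ and $\chi^2_{R,S}$ are all small because $d^2\le n$, so Lemma 4 applies. In each case, the data available to the test have divergence less than $1$, and every error sum exceeds $1/2$. □

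### 3.4. Tests attaining the bounds

Let $n\ge6$ and $4\le d\le\sqrt n$, and put $m=\lfloor d/2\rfloor$. For $0<s\le1/2$ and $1\le j\le m$, define

$$A_j=\log\min\{Y_{2j-1}/s,\ Y_{2j}/(1-s)\},\qquad B_j=\log Y_{2j}.$$

If $\varphi=\psi\in\Psi_\infty$, these two variables have the same conditional law given the frailty. This property of minima underlies classical characterizations of the exponential law (e.g. Desu, 1971). We compare the two conditional laws by a kernel two-sample statistic, as in Gretton et al. (2012), computed within a single observation.

With $\kappa_\ell(x)=(1-|x|/\ell)_+$, let $T_{s,\ell}$ be the average over $1\le i<j\le m$ of

$$h_{ij}=\kappa_\ell(A_i-A_j)-\kappa_\ell(A_i-B_j)-\kappa_\ell(B_i-A_j)+\kappa_\ell(B_i-B_j).$$

Put $J=\lceil\log_2n\rceil$ and

$$f=1\{|\log(Y_1/Y_2)|\ge\log(n/2)\}+\int_{1/n}^{1/2}\sum_{q=-J}^{J-1}(1+q^2)\,T_{s,2^q}\,\frac{ds}s.\tag{16}$$

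Only ratios of coordinates occur, so $f$ is a function of $S$. Clearly $|f|\le C(\log n)^4$.

**Lemma 5.** *(i) If $S$ is uniform, then $0\le Ef\le4/n$ and $Ef^2\le C/d^2$.*

*(ii) For all $\psi\in\Psi_\infty$ and $\varphi\in\Psi_d$, we have $Ef\ge0$ and*

$$\rho(\psi,\varphi)\le C\big((Ef)^{1/2}+n^{-1}\log n\big).$$

**Proof.** (i) We may take the $Y_i$ to be independent standard exponential variables. Then $A_j$ and $B_j$ have the same law, so the kernel $h_{ij}$ is degenerate. Hence $ET_{s,\ell}=0$ and $ET_{s,\ell}^2=Eh_{12}^2/\binom m2$.

Each of the four differences in $h_{12}$ is logistic, so $Eh_{12}^2\le C\ell$. We also have $|h_{12}|\le2|A_1-B_1|/\ell$. Here $A_1-B_1\le2s$ and $P(A_1-B_1<-x)\le se^{-x}$ for $x>0$, so $Eh_{12}^2\le Cs/\ell^2$. These two bounds imply

$$\|T_{s,2^q}\|_2\le Cd^{-1}(s2^{-|q|})^{1/8}.$$

The indicator in (16) has mean at most $4/n\le4/d^2$. Minkowski's inequality now gives (i).

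(ii) Let $p$ be the mean of the indicator in (16), and put

$$D_s(z)=P(A_1>z)-P(B_1>z)=\Delta(se^z,(1-s)e^z).$$

Let $D_{s,M}$ be the same difference of probabilities, conditional on $M$. We have

$$\ell\kappa_\ell(x-x')=\int1\{z<x\le z+\ell\}\,1\{z<x'\le z+\ell\}\,dz.$$

Conditional independence and Jensen's inequality therefore give

$$\ell\,ET_{s,\ell}=E\int\big(D_{s,M}(z)-D_{s,M}(z+\ell)\big)^2dz\ge\int\big(D_s(z)-D_s(z+\ell)\big)^2dz.$$

In particular, $Ef\ge p\ge0$. Define $D_s^\ell(z)=\ell^{-1}\int_z^{z+\ell}D_s$. By the Cauchy–Schwarz inequality,

$$\|D_s^{2\ell}-D_s^\ell\|_\infty\le\tfrac12(ET_{s,\ell})^{1/2}.\tag{17}$$

Convexity of $\varphi$ makes $z\mapsto\varphi(e^z)$ Lipschitz with constant $1$. Copulas are Lipschitz with constant $1$ in each argument, so $D_s$ is Lipschitz with constant $3$. Thus $\|D_s-D_s^{2^{-J}}\|_\infty\le3/n$. At the largest scale, the bound $|A_1-B_1|\le|\log(Y_1/Y_2)|+1$ gives

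$$\|D_s^{2^J}\|_\infty\le E\min\{1,2^{-J}|A_1-B_1|\}\le p+Cn^{-1}\log n.$$

Put $w(s)=\sum_{q=-J}^{J-1}(1+q^2)ET_{s,2^q}$. Summing (17) over the intermediate scales and using Cauchy–Schwarz again, we obtain

$$\|D_s\|_\infty\le p+Cn^{-1}\log n+Cw(s)^{1/2},\qquad\int_{1/n}^{1/2}w(s)\frac{ds}s\le Ef.\tag{18}$$

It remains to bound $\Delta(a,b)$ for arbitrary $0<a\le b$. If $a\le2b/n$, then

$$|\Delta(a,b)|=\big|\varphi(b)-\varphi(a+b)-P(Y_1\le a,Y_2>b)\big|\le2/n+p.$$

Otherwise, let $t$ be uniform on $[1/3,1/2]$, and put $b_1=(1-t)b$ and $b_2=tb$. Associativity and the Lipschitz property of $C_\psi$ give

$$|\Delta(a,b)|\le|\Delta(b_1,b_2)|+|\Delta(a,b_1)|+|\Delta(a+b_1,b_2)|.$$

For each pair of arguments on the right, let $s(t)$ be the smaller argument divided by their sum. Then $s(t)\in[1/n,1/2]$, and the corresponding term is at most $\|D_{s(t)}\|_\infty$. The logarithm of the ratio of the two arguments is monotone in $t$, with derivative at least $1$ in modulus. Hence $s(t)$ has density at most $24/s$. Averaging (18) over $t$, and using $p\le(Ef)^{1/2}$, proves (ii). □

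**Theorem 4.** *There is an absolute constant $C$ such that, for $n\ge6$,*

$$r_{\rm sim}(n,d)\le C\,n^{-1/4}d^{-1/2}\quad\text{if }4\le d\le\sqrt n/(\log n)^4,$$

$$r_{\rm all}(n,d)\le C\,(nd)^{-1/2}\quad\text{if }2\le d\le\sqrt n.$$

*In these ranges, the corresponding bounds of Theorem 3 are sharp up to absolute constants.*

**Proof.** Let $g=d\cdot f$, so that $|g|\le C\sqrt n$. Denote sample means by bars. For a large constant $K$, reject when

$$\sqrt n\,\overline g>K\qquad\text{or}\qquad\overline{g^2}>K.$$

By Lemma 5(i) and the inequalities of Chebyshev and Markov, the level is $O(1/K)$.

By Lemma 5(ii), there is $C_K$ such that $\rho\ge C_Kn^{-1/4}d^{-1/2}$ implies $\sqrt n\,Eg\ge2K$. Consider such an alternative. If $Eg^2\le2K$, then $P(\sqrt n\,\overline g\le K)\le2/K$. If $Eg^2>2K$, then $\operatorname{Var}(\overline{g^2})\le Eg^4/n\le CEg^2$, so $P(\overline{g^2}\le K)=O(1/K)$. This proves the first bound.

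For the second, put

$$\hat\Delta(a,b)=\frac1{nm}\sum_{t=1}^n\sum_{j=1}^m\Big[1\{Y^t_{2j-1}>a,\,Y^t_{2j}>b\}-1\{Y^t_{2j}>a+b\}\Big].$$

Given the frailties, the $nm$ summands are independent, with conditional means

$$e^{-M(k(a)+k(b))}-e^{-Mk(a+b)}.\tag{19}$$

These means vanish under the hypothesis. For $N$ independent points, not necessarily identically distributed, the expected supremum of the centered counts over a fixed Vapnik–Chervonenkis class is $O(\sqrt N)$. This is the standard symmetrization and chaining bound (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). Applied conditionally to quadrants and half-planes, it gives $E_\varphi\|\hat\Delta\|_\infty\le C(nd)^{-1/2}$. Reject when $\|\hat\Delta\|_\infty>K(nd)^{-1/2}$. The level is again $O(1/K)$.

Under an alternative, choose $(a,b)$ with $|\Delta(a,b)|\ge\rho/2$. The quantity (19) has mean $\Delta(a,b)$, modulus at most $1$, and a sign that does not depend on $M$. Its second moment is therefore at most $|\Delta(a,b)|$, and

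$$\operatorname{Var}\hat\Delta(a,b)\le\frac1{nm}+\frac{|\Delta(a,b)|}n.$$

Since $1/n\le(nd)^{-1/2}$, Chebyshev's inequality completes the proof. □

The order $(nd)^{-1/2}$ agrees with the behaviour that Hofert et al. (2012) observed in simulations of the parametric maximum likelihood estimator.

## 4. Examples

Theorem 2 applies to every completely monotone member of the five families considered by Qu et al. (2010). For Theorem 1 we check condition (4).

1. The Gumbel generator $\exp(-x^{1/\theta})$ has $x\lambda(x)=x^{1/\theta}/\theta\to\infty$.
2. The Frank, AMH and Joe frailties take values in $\{1,2,\dots\}$ and put positive mass at $1$. Thus $\lambda\ge1$, and $\varphi_0(x)$ is of order $e^{-x}$.
3. The Clayton generator $(1+\theta x)^{-1/\theta}$ has $x\lambda(x)\to1/\theta$.

Table 1 lists the resulting bounds. They are asymptotic, and the exponents have not been optimized.

**Table 1.** Lower bounds of Theorem 1 for bivariate simplex parts.

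| Copula | Parameter range | Order of $L_n$ | Order of $\delta_n$ |
|---|---|---|---|
| Gumbel | $\theta\ge1$ | $(\log n)^\theta$ | $(\log n)^{-10\theta}$ |
| Frank | $\theta>0$ | $\log n$ | $(\log n)^{-10}$ |
| AMH | $0\le\theta<1$ | $\log n$ | $(\log n)^{-10}$ |
| Joe | $\theta\ge1$ | $\log n$ | $(\log n)^{-10}$ |
| Clayton | $0<\theta<1/20$ | $n^{2\theta}$ | $n^{-20\theta}$ |

## 5. Conclusion

We have measured the information lost when the two parts of the $l_1$-norm decomposition are used on their own. Over general families, the pairwise Cramér–von Mises estimator need not attain any polynomial rate, even at classical copulas. Among completely monotone generators, for $4\le d\le\sqrt n/(\log n)^4$, the best simplex test loses a factor of exact order $n^{1/4}$ in the worst case. The best separated test loses a factor of order at least $\sqrt d$.

Some questions remain. We have not proved matching upper bounds for $r_{\rm sim}$ when $d=2,3$, for $r_{\rm sep}$, or for Theorem 1. The competing generators in Theorems 1 and 2 are shown only to be $d$-monotone. The bounds for tests concern the decomposition under one hypothesized generator. Among rules that compare decompositions under several generators, only the estimator in Theorem 1(b) is covered. Estimated margins would require a separate analysis.
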